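\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\newtheorem{example}{Example}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\begin{document}

\title{A short proof of the solution curve theorem\\ for multilinear Pagerank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The multilinear Pagerank equation has degree $m\geq 2$ and depends on a parameter $\alpha$. A theorem of Bucci and Poloni states that its stochastic solutions with $0\leq\alpha\leq 1/m$ form a smooth curve and that, if the Jacobian is surjective along the solution set, this curve continues up to $\alpha=1$. We give a short proof that relies only on Brouwer's theorem and the implicit function theorem. One strict triangle inequality yields both the uniqueness of the solution for $0\leq\alpha\leq1/m$ and the nonsingularity needed for smoothness. The proof is valid for every stochastic teleportation vector, whereas the original argument uses its strict positivity. We also show by examples that the solution set may have isolated points at $\alpha=1$, and that the surjectivity hypothesis can fail.
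\end{abstract}

\section{Introduction}

Fix $m\geq 2$. We write $x^{\otimes m}$ for the Kronecker product of $m$ copies of $x\in\mathbb{R}^n$, $e$ for the all-ones vector, and
\[
\Delta_c=\{x\in\mathbb{R}^n : e^Tx=c\},\qquad \mathcal{Z}_1=\{x\in\Delta_1: x\geq 0\}.
\]
The elements of $\mathcal{Z}_1$ are called \emph{stochastic}. Given a matrix $R\in\mathbb{R}^{n\times n^m}$ with stochastic columns and a stochastic vector $v$, a \emph{multilinear Pagerank vector}~\cite{GLY} is a solution $x\in\mathcal{Z}_1$ of
\begin{equation}\label{mlpr}
x=f_\alpha(x):=\alpha R(x^{\otimes m})+(1-\alpha)v .
\end{equation}

When $\alpha$ is close to $1$ there may be several solutions, and a branch followed by increasing $\alpha$ may fold back~\cite{MP}. For this reason Bucci and Poloni~\cite{BP} work with the set
\[
\mathcal{S}=\{(x,\alpha)\in\mathcal{Z}_1\times\mathbb{R}: H(x,\alpha)=0\},\qquad H(x,\alpha):=f_\alpha(x)-x,
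\]
and trace it numerically from the point $(v,0)$. Their main result~\cite[Theorem~6]{BP} justifies this procedure. The part of $\mathcal{S}$ with $0\leq\alpha\leq\frac1m$ is a smooth curve; and if the Jacobian of $H$ is surjective along $\mathcal{S}$, in the sense recalled in Theorem~\ref{thm:curve} below, this curve extends to $\alpha=1$. A related result for Z-eigenpairs of nonnegative tensors, with a generic starting tensor, is in~\cite{KLL}.

The proof in~\cite{BP}, which is the only one we know, has several stages. It determines the possible entry sums of nonnegative solutions, obtains existence from Brouwer's theorem, and obtains uniqueness from a monotone iteration. It then computes the rank of the Jacobian at $\alpha=\frac1m$ from the Perron--Frobenius theory of ergodic classes, and concludes with the regular level set theorem and the classification of compact $1$-manifolds. The rank computation and the last step use $x>0$, which is established there only for $v>0$.

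In this note, the entry sums, the monotone iteration and the Perron--Frobenius analysis are all replaced by one observation: \emph{if $z>0$ and $w$ has entries of both signs, there is cancellation in the sum $w\otimes z+z\otimes w$.} The classification of $1$-manifolds is replaced by a second use of Brouwer's theorem. No positivity of $v$ is needed.

Several ingredients come from earlier work. Contraction estimates in the $1$-norm give uniqueness for $\alpha<\frac1m$ in~\cite{GLY}, and for $m=2$ the sharp Lipschitz constant is expressed in~\cite[Theorem~6.1]{FT} through the action of the Jacobian on $\Delta_0$. What we add is the strict inequality in Lemma~\ref{lem:cancel}, which settles the critical value $\alpha=\frac1m$. Restricting an equation to the support of a solution is a device from~\cite[Section~10]{Pol}. The fixed-point argument in our last step is the one used by Solan and Solan~\cite{SS} to prove Browder's continuation theorem~\cite{Bro}, in the simplified form of Amster~\cite[Remark~2.1]{Ams}; we give it in full.

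Section~\ref{sec:structure} contains the inequality and the facts about solutions that we need, and Section~\ref{sec:curve} contains the theorem and its proof. Section~\ref{sec:examples}, on which the proof does not depend, shows the limits of the statement. Section~\ref{sec:conclusions} sums up.

\section{Structure of solutions}\label{sec:structure}

We take two classical results for granted.
\begin{itemize}
\item \emph{Brouwer's theorem.} A continuous map from a nonempty compact convex subset of a Euclidean space to itself has a fixed point.
\item \emph{The implicit function theorem}, in its analytic form~\cite{KP}. If a polynomial map from a real affine space of dimension $d+1$ to a vector space of dimension $d$ has surjective Jacobian at a zero $p$, then its zeros near $p$ form an embedded analytic open arc. If the Jacobian with respect to the first $d$ variables is invertible at $p$, this arc is the graph of an analytic function of the last variable.
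\end{itemize}

Throughout, $\norm{\cdot}$ is the $1$-norm. Since $e^TR(x^{\otimes m})=(e^Tx)^m$, the function $H$ maps $\Delta_1\times\mathbb{R}$ to $\Delta_0$, and $f_\alpha$ maps $\mathcal{Z}_1$ to itself for $\alpha\in[0,1]$. The Jacobian $P_z$ of $x\mapsto R(x^{\otimes m})$ at $z$ acts by
\[
P_zw=R(u_1+\dots+u_m),\qquad u_k=z^{\otimes(k-1)}\otimes w\otimes z^{\otimes(m-k)} .
\]

\begin{lemma}\label{lem:cancel}
Let $z\in\mathcal{Z}_1$ and $w\in\Delta_0\setminus\{0\}$. Then $\norm{P_zw}\leq m\norm{w}$. The inequality is strict if $z_i>0$ whenever $w_i\neq0$.
\end{lemma}
\begin{proof}
We have $\norm{R}=1$ and $\norm{u_k}=\norm{w}$ for each $k$, which gives the inequality. For strictness, pick $i,j$ with $w_i>0>w_j$. In position $(i,j,i,\dots,i)$, the vector $u_1$ has the entry $w_iz_jz_i^{m-2}>0$, while $u_2$ has the entry $z_iw_jz_i^{m-2}<0$. So $\norm{u_1+u_2}<2\norm{w}$.
\end{proof}

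The known uniqueness result follows at once, critical value included.

\begin{thm}\label{thm:unique}
For each $\alpha\in[0,\frac1m]$, equation~\eqref{mlpr} has exactly one stochastic solution $x(\alpha)$.
\end{thm}
\begin{proof}
Brouwer's theorem provides one. Suppose that $y$ and $y+w$ are two of them, with $w\neq0$. For $0<t<1$ the stochastic vector $y+tw$ is positive wherever $w$ is nonzero, so Lemma~\ref{lem:cancel} gives the contradiction
\[
\norm{w}=\norm{f_\alpha(y+w)-f_\alpha(y)}\leq\frac1m\int_0^1\norm{P_{y+tw}\,w}\,dt<\norm{w}. \qedhere
\]
\end{proof}

The next lemma lets us discard the zero entries of a solution. It is not needed when $v>0$, because in that case there are none for $0\leq\alpha<1$.

\begin{lemma}\label{lem:support}
Let $(y,\beta)\in\mathcal{S}$ with $0<\beta<1$, and let $T=\{i: y_i>0\}$. Restricting $x$ to vectors supported in $T$ turns~\eqref{mlpr}, for all $\alpha$, into an equation of the same form with index set $T$. We call it the \emph{reduced problem} at $y$.
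\end{lemma}
\begin{proof}
For $i\notin T$ we have $0=\beta\,(R(y^{\otimes m}))_i+(1-\beta)v_i$, a sum of nonnegative terms. Hence $v$ is supported in $T$, and so is each column of $R$ with index in $T^m$.
\end{proof}

\section{The curve of solutions}\label{sec:curve}

For an interval $I$, let $\mathcal{S}_I$ be the set of points of $\mathcal{S}$ with $\alpha\in I$; it is compact if $I$ is. The only point of $\mathcal{S}$ with $\alpha=0$ is $(v,0)$. We regard the Jacobian of $H$ at a point of $\mathcal{S}$ as the linear map
\[
J_H[x,\alpha]=\begin{bmatrix}\alpha P_x-I & R(x^{\otimes m})-v\end{bmatrix}\colon\ \Delta_0\times\mathbb{R}\to\Delta_0 .
\]
By a \emph{smooth curve} we mean a connected embedded $1$-dimensional smooth submanifold of $\mathbb{R}^{n+1}$, possibly with boundary.

\begin{thm}[cf.\ {\cite[Theorem~6]{BP}}]\label{thm:curve}
Let $v$ be any stochastic vector.
\begin{enumerate}
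\item The function $x(\alpha)$ is analytic on $[0,\frac1m]$, endpoints included. In particular, its graph $\mathcal{S}_{[0,\frac1m]}$ is a smooth curve.
\end{enumerate}
Assume in addition that $J_H$ is surjective at every point of $\mathcal{S}_{[0,1]}$. Then:
\begin{enumerate}[resume]
\item There is $\varepsilon>0$ such that each connected component of $\mathcal{S}_{[-\varepsilon,1+\varepsilon)}$ is either a smooth curve or an isolated point with $\alpha=1$.
\item The component $\mathcal{S}^*$ that contains $\mathcal{S}_{[0,\frac1m]}$ is a smooth curve and meets the hyperplane $\{\alpha=1\}$.
\end{enumerate}
\end{thm}

\begin{proof}
We take the statements in order.
\begin{enumerate}
\item The function $x(\alpha)$ is continuous, since its graph is compact. The reduced problem at $x(\frac1m)$ has a stochastic solution for each $\alpha\in[0,\frac1m]$, which by uniqueness is $x(\alpha)$. So we may assume that $x(\frac1m)>0$. Lemma~\ref{lem:cancel}, in its weak form for $\alpha<\frac1m$ and in its strict form for $\alpha=\frac1m$, now gives
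\[
\norm{\alpha P_{x(\alpha)}w}<\norm{w}\qquad\text{for all } w\in\Delta_0\setminus\{0\}.
\]
Thus $\alpha P_{x(\alpha)}-I$ is invertible on $\Delta_0$, and $x(\alpha)$ is analytic by the implicit function theorem.

\item Let $p\in\mathcal{S}_{[0,1]}$. The zeros of $H$ in an open neighbourhood $U_p\subset\Delta_1\times\mathbb{R}$ of $p$ form an analytic arc. Each $x_i$ is analytic along it, so after shrinking $U_p$ it has constant sign ($+$, $-$ or $0$) on each side of $p$. Therefore $\mathcal{S}\cap U_p$ is the whole arc, one half of it ending at $p$, or $\{p\}$.

The last case requires $\alpha=1$. For $\alpha=0$ it is ruled out by point~1. For $0<\alpha<1$, the kernel of $J_H[p]$ is a line. The Jacobian of the reduced problem at $p$ is a restriction of $J_H[p]$, so its kernel has dimension at most one, and it is surjective too. Hence the reduced problem has an arc of solutions through $p$; they are positive near $p$, and so belong to $\mathcal{S}$.

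By compactness, for small $\varepsilon>0$ the sets $U_p$ cover $\mathcal{S}_{[-\varepsilon,1+\varepsilon]}$, and $U_{(v,0)}$ alone covers $\mathcal{S}_{[-\varepsilon,0]}$. As $\frac{\partial H}{\partial x}[v,0]=-I$, we may take the arc in $U_{(v,0)}$ to be a graph over $\alpha$, so cutting at $\alpha=-\varepsilon$ only creates at most one endpoint. Thus, isolated points with $\alpha=1$ aside, $\mathcal{S}_{[-\varepsilon,1+\varepsilon)}$ is a $1$-dimensional submanifold with boundary.

\item By point~2, $\mathcal{S}^*$ is a smooth curve, and it is open and closed in $\mathcal{S}_{[-\varepsilon,1+\varepsilon)}$. So $A=\mathcal{S}_{[0,1]}\cap\mathcal{S}^*$ and $B=\mathcal{S}_{[0,1]}\setminus\mathcal{S}^*$ are disjoint compact sets. For small $d>0$, the continuous function $g=\max\{0,\,1-\operatorname{dist}(\cdot,A)/d\}$ equals $1$ on $A$ and $0$ on $B$. By Brouwer's theorem, the map
\[
(x,\alpha)\mapsto\bigl(f_\alpha(x),\,g(x,\alpha)\bigr)
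\]
of $\mathcal{Z}_1\times[0,1]$ to itself has a fixed point $p$, which lies in $\mathcal{S}_{[0,1]}=A\cup B$. If $p$ were in $B$, it would have $\alpha=0$ and hence be the point $(v,0)$ of $A$. So $p\in A$, and there $\alpha=g(p)=1$. \qedhere
\end{enumerate}
\end{proof}

\begin{rem}
In~\cite{BP}, surjectivity is assumed for all $\alpha\leq1$, and point~2 describes $\mathcal{S}_{[-\varepsilon,1+\varepsilon)}$ as a disjoint union of curves with boundary, without mentioning isolated points. These do occur (Example~\ref{ex:isolated}), so that statement has to be read as allowing a curve to degenerate to a point. Theorem~\ref{thm:curve} proves it in this sense, and confines the degenerate case to $\alpha=1$. If all stochastic solutions at $\alpha=1$ are strictly positive, there are no isolated points, since a short arc through a positive solution lies in $\mathcal{S}$.
\end{rem}

\section{Examples}\label{sec:examples}

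In both examples $n=3$ and $m=2$, and $e_1,e_2,e_3$ is the canonical basis.

\begin{example}[Solutions with zero entries]\label{ex:isolated}
Let column $(j,k)$ of $R$ be $e_2$ if $2\in\{j,k\}$, and $e_1$ otherwise. In the coordinates $(x_2,x_3,\alpha)$ on $\Delta_1\times\mathbb{R}$, the map $H$ is determined by
\[
H_2=x_2(2\alpha-1-\alpha x_2)+(1-\alpha)v_2,\qquad H_3=(1-\alpha)v_3-x_3 .
\]
Take $v=e/3$. Wherever $H_2=0$,
\[
\Bigl(\frac{\partial H_2}{\partial x_2}\Bigr)^2=(2\alpha-1-2\alpha x_2)^2=1-\tfrac83\alpha(1-\alpha)\geq\tfrac13,
\]
so $J_H$ is surjective on all of $\mathcal{S}$. On $\mathcal{S}$ we have $x_3=\frac{1-\alpha}{3}=x_2(1-2\alpha+\alpha x_2)$, and the last factor is negative near $(e_1,1)\in\mathcal{S}$. There, $x\geq0$ forces $x_2=x_3=0$ and $\alpha=1$. Hence $(e_1,1)$ is an isolated point of $\mathcal{S}$.

Now take $v=e_1$. The gradient of $H_2$ vanishes at $(e_1,\frac12)\in\mathcal{S}$, so $\alpha P_x-I$ is singular on $\Delta_0$ at $\alpha=\frac1m$. Thus the rank statement in~\cite[Lemma~5]{BP} does not extend to all $v\geq0$, and this is why we pass to the reduced problem in point~1.
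\end{example}

\begin{example}[A singular point]\label{ex:pitchfork}
Let $v=e/3$, and let $R$ encode the approximate majority rule of~\cite{AAE}, so that
\[
R(x^{\otimes2})=\begin{bmatrix}x_1^2+2x_1x_3 & x_2^2+2x_2x_3 & x_3^2+2x_1x_2\end{bmatrix}^T .
\]
Then $(v,\alpha)\in\mathcal{S}$ for every $\alpha$, and $P_vw=\frac43w$ for $w=e_1-e_2$. The kernel of $J_H[v,\frac34]$ contains both $(w,0)$ and $(0,1)$, so this map is not surjective. This disproves the conjecture, made in the remark after~\cite[Theorem~6]{BP}, that surjectivity always holds. The conclusion of point~2 fails as well: substitution shows that the equations
\[
e^Tx=1,\qquad \alpha=\frac{1}{1+x_3},\qquad (x_1-x_2)^2=(3-x_3)\bigl(\tfrac13-x_3\bigr)
\]
define a second branch of solutions, which crosses the first one at $(v,\frac34)$.
\end{example}

\section{Conclusions}\label{sec:conclusions}

For $0\leq\alpha\leq\frac1m$, the uniqueness and the smoothness of the multilinear Pagerank vector both come from the cancellation in Lemma~\ref{lem:cancel}. When the Jacobian is surjective along $\mathcal{S}_{[0,1]}$, the implicit function theorem and Brouwer's theorem then carry the curve to $\alpha=1$, for any stochastic $v$. Example~\ref{ex:pitchfork} shows that a continuation code may meet a bifurcation even with uniform $v$, so the hypothesis cannot be taken for granted in computations.

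\begin{thebibliography}{99}

\bibitem{Ams} P.~Amster. On a theorem by Browder and its application to nonlinear boundary value problems. arXiv:2112.12803.

\bibitem{AAE} D.~Angluin, J.~Aspnes, and D.~Eisenstat. A simple population protocol for fast robust approximate majority. \emph{Distrib. Comput.}, 21:87--102, 2008.

\bibitem{Bro} F.~E. Browder. On continuity of fixed points under deformations of continuous mappings. \emph{Summa Brasil. Math.}, 4:183--191, 1960.

\bibitem{BP} A.~Bucci and F.~Poloni. A continuation method for computing the multilinear Pagerank. arXiv:2102.12714, 2021. Statements and numbering refer to the arXiv text.

\bibitem{FT} D.~Fasino and F.~Tudisco. Ergodicity coefficients for higher-order stochastic processes. arXiv:1907.04841.

\bibitem{GLY} D.~F. Gleich, L.-H. Lim, and Y.~Yu. Multilinear PageRank. \emph{SIAM J. Matrix Anal. Appl.}, 36(4):1507--1541, 2015.

\bibitem{KP} S.~G. Krantz and H.~R. Parks. \emph{The Implicit Function Theorem: History, Theory, and Applications}. Birkh\"auser, Boston, 2002.

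\bibitem{KLL} Y.-C. Kuo, W.-W. Lin, and C.-S. Liu. Continuation methods for computing Z-/H-eigenpairs of nonnegative tensors. arXiv:1702.05841.

\bibitem{MP} B.~Meini and F.~Poloni. Perron-based algorithms for the multilinear PageRank. \emph{Numer. Linear Algebra Appl.}, 25(6):e2177, 2018.

\bibitem{Pol} F.~Poloni. Quadratic vector equations. arXiv:1004.1500.

\bibitem{SS} E.~Solan and O.~N. Solan. Browder's theorem through Brouwer's fixed point theorem. arXiv:2107.02428.

\end{thebibliography}

\end{document}
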